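\documentclass[11pt,oneside]{article}
\usepackage[top=1in, bottom=1in, left=0.85in, right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,multirow,enumitem}
\usepackage[noend,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}

\title{A Minimax-Optimal Model-Free Algorithm without Burn-In\\ for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a model-free, simulator-free algorithm for episodic Constrained Markov Decision Processes (CMDPs) that has {\em no burn-in cost}. With $S$ states, $A$ actions, horizon $H$ and unknown Slater's constant $\delta$, its regret is $\tO\big(\frac H\delta\sqrt{H^3SAK}\big)$ for {\em every} number of episodes $K$.\footnote{{\bf Notation:} $\tO$ and $\tilde\Omega$ hide powers of logarithms. We write $[H]=\{1,\dots,H\}$, $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Logarithms are natural unless a base is shown.} Its constraint violation is zero as soon as $K=\tilde\Omega(H^3SA/\delta^2)$, and it stores $\tO(HSA)$ numbers. We show that both the regret and the threshold on $K$ are optimal up to logarithmic factors, even for algorithms with unlimited memory. In comparison, the guarantee of Wei, Liu and Ying for Triple-Q is $\tO\big(\frac1\delta H^4\sqrt{SA}K^{4/5}\big)$ regret, with zero violation once $K$ exceeds both $H^{15}(SA)^{5/2}/\delta^5$ and $e^{1/\delta}$. To our knowledge, the result is new even without a constraint, where model-free algorithms needed $H^9SA$ episodes to reach the minimax rate. The algorithm, named {\em Dyadic-Q}, estimates the increments of a monotone value table on all dyadic time scales. Its analysis replaces the law of total variance with a law of total entropy.
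\end{abstract}

\section{Introduction}
An agent that learns by trial and error often has to respect a budget or a safety requirement while it collects reward. Constrained Markov Decision Processes (CMDPs) \cite{Alt99} are the standard model for such tasks. When the dynamics are unknown, a reinforcement learning (RL) algorithm is judged by its regret and its constraint violation. It is also judged by its {\em burn-in cost}, the number of episodes needed before the stated rates apply. Under a constraint this cost is especially important, because the guarantee of zero violation is void for shorter runs.

For {\em model-based} algorithms, which store an estimate of the transition kernel in $\Theta(HS^2A)$ memory, these questions are well understood. Square-root regret and violation were obtained in \cite{EMP20}, and zero or bounded violation in \cite{LZKKT21}. For unconstrained MDPs, Zhang, Chen, Lee and Du \cite{ZCLD24} showed that the minimax regret $\tO(\sqrt{H^3SAK})$ is attainable for all $K$. Liu, Li and Yang \cite{LLY25} extended that analysis to CMDPs, using Slater's constant as an input when zero violation is required.

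\begin{table}[t]
\caption{Regret and burn-in cost in episodic MDPs and CMDPs, without logarithmic factors.}
\label{ta:algorithms}
\begin{center}\small
\begin{tabular}{|c|l|l|c|l|}
\hline
& {\bf Algorithm} & {\bf Regret} & {\bf Violation} & {\bf Episodes needed}\\ \hline
\multirow{2}{*}{Model-based} & MVP \cite{ZCLD24} (MDP) & $\sqrt{H^3SAK}$ & -- & any $K$\\
& Primal-dual \cite{LLY25} (CMDP) & $\frac H\delta\sqrt{H^3SAK}$ & $0$ & $H^3SA/\delta^2$\\ \hline
\multirow{3}{*}{\shortstack{Model-free,\\ MDP}} & Q-EarlySettled-Adv.\ \cite{LSCGC21} & $\sqrt{H^3SAK}$ & -- & $H^9SA$\\
& SN-PO+ \cite{LRCM26} & $\sqrt{H^4SAK}$ & -- & any $K$\\
& {\bf Theorem \ref{thm:mdp}} & $\sqrt{H^3SAK}$ & -- & any $K$\\ \hline
\multirow{3}{*}{\shortstack{Model-free,\\ CMDP}} & Triple-Q \cite{WLY21} & $\frac1\delta H^4\sqrt{SA}K^{4/5}$ & $0$ & $H^{15}(SA)^{5/2}/\delta^5+e^{1/\delta}$\\
& PRI \cite{ZWY23} (well-separated) & $H\sqrt K$ & $0$ & instance-dependent\\
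& {\bf Theorem \ref{thm:main}} & $\frac H\delta\sqrt{H^3SAK}$ & $0$ & $H^3SA/\delta^2$\\ \hline
Lower bound & {\bf Theorem \ref{thm:lower}} & $\frac H\delta\sqrt{H^3SAK}$ & $0$ & $H^3SA/\delta^2$\\ \hline
\end{tabular}
\end{center}
\end{table}

Much less is known for {\em model-free} algorithms. As in \cite{JABJ18}, we understand this term through memory: the algorithm should use about as much space as a Q-table. Triple-Q, due to Wei, Liu and Ying \cite{WLY21}, was the first such algorithm with sublinear regret and zero violation that needs no simulator. Its regret grows as $K^{4/5}$. PRI \cite{ZWY23} reaches $\sqrt K$ on well-separated instances, once $K$ is large in terms of the separation. The least-squares method of \cite{GZS22} for linear CMDPs also reaches $\sqrt K$, but it regresses on all past transitions, which in the tabular case amounts to keeping transition counts.

A burn-in cost is present even when there is no constraint. Q-learning with a reference-advantage decomposition attains the minimax rate for large $K$ \cite{ZZJ20}. The best bound of this type that we know is $\tO(\sqrt{H^3SAK}+H^6SA)$ \cite{LSCGC21}, which is optimal only for $K\ge H^9SA$. The recent method of \cite{LRCM26} has no additive term and even allows adversarial losses, but it is a factor $\sqrt H$ from optimal. Whether a model-free algorithm can be minimax-optimal for all $K$ was left open in \cite{ZCLD24}. An optimal theorem for CMDPs has to answer this question first.

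\subsection{Main Contributions}
We first design Dyadic-Q, a variant of Q-learning whose regret on an unconstrained MDP is $\tO(\sqrt{H^3SAK})$ for every $K$ (Theorem \ref{thm:mdp}). This answers the question above. The proof rests on two inequalities: a law of total entropy for the growth of the value table (Lemma \ref{le:entropy}), and a deterministic bound on the estimation errors at all time scales in terms of that entropy (Lemma \ref{le:key}).

We then let a virtual queue choose among logarithmically many copies of Dyadic-Q, each with its own fixed Lagrange multiplier. This gives our main result (Theorem \ref{thm:main}), which improves both the regret and the condition on $K$ in the main theorem of \cite{WLY21}, under the same assumptions. A second parameter choice gives $\tO(\sqrt{H^3SAK})$ regret and violation for all $K$ without Slater's condition.

Finally, Theorem \ref{thm:lower} shows that only logarithmic factors can be gained in the zero-violation guarantee. Table \ref{ta:algorithms} compares the results. We have not optimized constants or logarithms, and our memory exceeds that of Triple-Q by a polylogarithmic factor.

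\section{Problem Formulation}
We use the model of \cite{WLY21}. An episodic CMDP $(\mathcal S,\mathcal A,H,\PP,r,g)$ has $S$ states, $A$ actions and $H$ steps per episode. An episode starts at $x_1\sim\mu_0$. At step $h$ the agent sees $x_h$, picks $a_h$, observes a reward $r_h(x_h,a_h)\in[0,1]$ and a utility $g_h(x_h,a_h)\in[0,1]$, and moves to $x_{h+1}\sim\PP_h(\cdot|x_h,a_h)$. The functions $r$ and $g$ are deterministic. The agent knows none of $\mu_0,\PP,r,g$. We write $\PP_hf(x,a)=\sum_{x'}\PP_h(x'|x,a)f(x')$.

For a possibly randomized Markov policy $\pi$, let
$$V^\pi=\E_\pi\Big[\sum_{h=1}^Hr_h(x_h,a_h)\Big],\qquad W^\pi=\E_\pi\Big[\sum_{h=1}^Hg_h(x_h,a_h)\Big].$$
Given $\rho\in[0,H]$, the problem is to maximize $V^\pi$ subject to $W^\pi\ge\rho$. We assume it is feasible, and denote an optimal policy by $\pi^*$ and its value by $V^*$. If $\pi_k$ is the policy of episode $k$, then
$$\Reg(K)=\sum_{k=1}^K(V^*-V^{\pi_k}),\qquad \Vio(K)=\sum_{k=1}^K(\rho-W^{\pi_k}).$$
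The regret and violation defined in \cite{WLY21} are the expectations of these random variables. Zero violation means $\Vio(K)\le0$.

\begin{assumption}[Slater's Condition]\label{as:slater}
Some policy $\pi$ has $W^\pi\ge\rho+\delta$, where $\delta>0$.
\end{assumption}

The algorithm is not told $\delta$ or any feasible policy.

\section{Dyadic-Q}
Fix a failure probability $p\in(0,1)$ and set
\begin{equation}\label{eq:param}
\iota=\Big\lceil3\log\frac{20SAHK}p\Big\rceil,\qquad m=\max\{1,\lceil\log_2K\rceil\},\qquad R=160\,\iota^4\sqrt{H^3SAK}.
\end{equation}
For a fixed multiplier $\lambda\ge0$, maximizing $V^\pi+\lambda W^\pi$ is the same as minimizing the expected total loss $L^\pi$ in the MDP with losses
\begin{equation}\label{eq:loss}
\ell_h=\frac1H\Big(1-\frac{r_h+\lambda g_h}{1+\lambda}\Big)\in[0,1/H].
\end{equation}
Dyadic-Q solves this unconstrained problem. It keeps a table $Q_h(x,a)$ that starts at zero and never decreases, together with $U_h(x)=\min_aQ_h(x,a)$ and $U_{H+1}=0$. It numbers its own episodes $k=0,1,\dots$, and $U_k=(U_{k,h})_h$ denotes the value table at the start of episode $k$. The design has three ingredients.

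\begin{itemize}[leftmargin=*]
\item {\bf Frames at all scales.} A {\em frame} is an integer interval $I=[s_I,t_I)\subseteq[0,2^m)$ whose length is $2^i$ for some $i\in[m]$, with $2^i$ dividing $s_I$. Its centre is $c_I=(s_I+t_I)/2$, and its halves are $I^-=[s_I,c_I)$ and $I^+=[c_I,t_I)$. The {\em increment} of $I$ is the nonnegative table
$$\Delta_I=U_{c_I}-U_{s_I}.$$
We call $I$ {\em active} in episode $k$ if $k\in I^+$. There is one active frame for each nonzero binary digit of $k$, and the first halves of these frames partition $[0,k)$. Hence
\begin{equation}\label{eq:binary}
U_k=\sum_{I:\,k\in I^+}\Delta_I .
\end{equation}
The algorithm estimates $\PP_h\Delta_{I,h+1}(x,a)$ from the transitions observed during $I^+$. The increment is fixed before these transitions occur.

\item {\bf A lower estimate that scales with the increment.} Each estimate is produced by a {\em bucket estimator}. It deals its nonnegative samples in turn into $13\iota$ buckets and stores only the bucket sums. Its output is initially $0$. Each time all buckets hold the same number $q$ of samples, the output is reset to
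$$\frac{\text{smallest bucket sum}}{q+1}.$$
Its error depends on the mean and variance of the samples, but not on their range (Lemma \ref{le:bucket}). An error term proportional to the range would be too costly, since it would be paid once per frame.

\item {\bf A quantized virtual queue.} A virtual queue $Z$ accumulates the shortfall of the utility below $\rho+\epsilon$. The range of $Z$ is divided into cells, and the cell with left endpoint $z$ has its own copy of Dyadic-Q with multiplier $e^z-1$. Each cell records the cost of rounding $Z$ down to $z$, and is halved when this cost becomes large. Only cells near the optimal multiplier will be halved, so few copies are needed.
\end{itemize}

Several of these ideas have precedents. Monotone value tables and the separate estimation of a reference value and a difference appear in \cite{SWWYY18,ZZJ20,LSCGC21}. Sums of successive value differences are estimated in \cite{MDSV21} and, with a simulator, in \cite{JKSW24}. Identity \eqref{eq:binary} is the binary decomposition of prefix sums \cite{Fen94}. The virtual queue with a tightened constraint is taken from \cite{WLY21}, and exponential queue weights are used in \cite{SV24}. Loosening the constraint to avoid Slater's condition follows \cite{VYS22,LLY25}. Refining cells only near an optimum is in the spirit of \cite{KSU08}.

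\begin{algorithm}[htb]
\caption{Dyadic-Q}\label{alg:dq}
Initialize $Q_h(x,a)\leftarrow0$ and $U_h(x)\leftarrow0$ for all $(h,x,a)$\;
\For{episode $k=0,1,\dots,K-1$}{
 Discard the estimators of frames that are no longer active\;
 For the frame $I$ with $c_I=k$, if there is one, start an empty bucket estimator $E_{I,h}(x,a)$ for each $(h,x,a)$\;
 \For{step $h=1,\dots,H$}{
  Take $a_h\in\arg\min_aQ_h(x_h,a)$, and observe $\ell_h(x_h,a_h)$ and $x_{h+1}$\;
  For each active frame $I$, give the sample $\Delta_{I,h+1}(x_{h+1})$ to $E_{I,h}(x_h,a_h)$\;
  $Q_h(x_h,a_h)\leftarrow\min\Big\{1,\max\big\{Q_h(x_h,a_h),\ \ell_h(x_h,a_h)+\sum_{I\text{ active}}E_{I,h}(x_h,a_h)\big\}\Big\}$\;
  $U_h(x_h)\leftarrow\min_aQ_h(x_h,a)$\;
 }
}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Constrained Dyadic-Q with offset $\epsilon$}\label{alg:cdq}
Set $\eta=10\iota R$, $\theta=2\iota\eta$ and $Z\leftarrow0$\;
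Start with the cells $[j,j+1)$, $j=0,1,\dots$, each with counter $0$\;
\For{episode $k=1,\dots,K$}{
 Let $B=[z,z+w)$ be the cell that contains $Z$\;
 If $B$ has not been used before, create for it a copy of Dyadic-Q with losses \eqref{eq:loss} and $\lambda=e^z-1$\;
 Run the next episode of this copy, and let $\hat d=\rho+\epsilon-\sum_hg_h(x_h,a_h)$\;
 Add $(e^{Z-z}-1)\hat d$ to the counter of $B$\;
 If this counter is at least $\theta$, replace $B$ by its two halves, each with counter $0$\;
 $Z\leftarrow(Z+\hat d/\eta)^+$\;
}
\end{algorithm}

A copy of Dyadic-Q stores at most $m$ estimators per triple $(h,x,a)$, and the value tables of the episodes $2^i\lfloor k/2^i\rfloor$ for $0\le i\le m$. This takes $\mathcal O(HSA\iota^2)$ memory. A table entry changes only when it is visited, so snapshots and resets can be done lazily with time stamps, in $\mathcal O(A+\iota^2)$ operations per step.

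We allow Algorithm \ref{alg:cdq} at most $3\iota$ copies. Should it ask for another, it follows a fixed policy from then on. The total memory is thus $\mathcal O(HSA\iota^3)$. By Lemma \ref{le:cells}, this safeguard is not triggered on the event used in our analysis, so we ignore it there.

\begin{theorem}\label{thm:main}
Let $K\ge1$, and let $\iota$ and $R=\tO(\sqrt{H^3SAK})$ be as in \eqref{eq:param}.
\begin{enumerate}[label=(\alph*)]
\item Let Assumption \ref{as:slater} hold, and run Algorithm \ref{alg:cdq} with $\epsilon=11\iota^2R/K$. With probability at least $1-p$,
$$\Reg(K)\le5000\,\iota^3\,\frac H\delta R=\tO\Big(\frac H\delta\sqrt{H^3SAK}\Big).$$
If $K\ge3520^2\iota^{12}H^3SA/\delta^2$, then on the same event
$$\Vio(K)\le-\iota^2R<0.$$
If in addition $p\le\frac1{2K}$, then $\E[\Vio(K)]\le0$, and the regret bound holds in expectation after adding $H$.
\item Run Algorithm \ref{alg:cdq} with $\epsilon=-1500\iota^3R/K$ on any feasible CMDP. With probability at least $1-p$, both $\Reg(K)$ and $\Vio(K)$ are at most $1510\,\iota^3R=\tO(\sqrt{H^3SAK})$.
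\end{enumerate}
\end{theorem}

The main step is the following bound for a single copy.

\begin{theorem}\label{thm:mdp}
For every $K\ge1$ and every MDP with losses in $[0,1/H]$, Dyadic-Q satisfies
$$H\sum_{k=0}^{K-1}\Big(L^{\pi_k}-\min_\pi L^\pi\Big)\le R=160\,\iota^4\sqrt{H^3SAK}$$
with probability at least $1-6HSAK^2e^{-\iota}$.
\end{theorem}

For $\ell_h=(1-r_h)/H$, the left-hand side is the usual regret for rewards $r_h\in[0,1]$.

\section{Proof of the Main Theorem}
\subsection{Notation}
Let $\psi(y)=y(1-\log y)$ on $[0,1]$, with $\psi(0)=0$. This function is increasing and concave, hence subadditive, and $\psi(1)=1$. The {\em entropy} of a $[0,1]$-valued random variable $D$ is
$$\Ent(D)=\E[D\log D]-\E[D]\log\E[D]=\psi(\E D)-\E\psi(D)\in[0,1].$$
For $f:\mathcal S\to[0,1]$, we let $\Ent_{h,x,a}(f)$ be the entropy of $f(x')$ when $x'\sim\PP_h(\cdot|x,a)$.

We write $(x_{k,h},a_{k,h})$ for the state and action at step $h$ of episode $k$, and $\E_k$ for the expectation given the history before episode $k$. The definition of $\iota$ implies the following facts, which we use without comment:
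$$\iota\ge9,\quad m\le\iota/2,\quad 1+\log K\le\iota,\quad 2+\log H\le\iota,\quad \log(1+K)\le\iota-8,\quad 6+3\log_2K\le2\iota.$$
The concentration results are collected in the appendix.

\subsection{Regret for a Fixed Multiplier}
This subsection proves Theorem \ref{thm:mdp}. Let $Q_{k,h}$ be the table at the start of episode $k$, and put $U_k=U_K$ for $k>K$. An update at step $h$ does not affect later steps of the same episode, so $\pi_k$ is greedy with respect to $Q_k$. Define the Bellman residual
$$\Gamma_{k,h}=\big(\ell_h+\PP_hU_{k,h+1}-Q_{k,h}\big)(x_{k,h},a_{k,h}).$$
When a triple $(h,x,a)$ is fixed, $n_I$ denotes its number of visits during $I^+$, and $u_I$ and $\sigma_I^2$ denote the mean and variance of $\Delta_{I,h+1}(x')$ for $x'\sim\PP_h(\cdot|x,a)$.

\subsubsection{Outline of the Regret Analysis}
\begin{itemize}[leftmargin=*]
\item {\bf Step 1:} The regret is bounded by the residuals. Up to logarithms, the residuals of one triple sum to at most $1+\sum_I\sigma_I\sqrt{n_I}$ (Lemma \ref{le:residual}).
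\item {\bf Step 2:} For each $j\le k$, the entropies of $U_k-U_j$ along the trajectory of episode $k$ have expected sum at most $2+\log H$ (Lemma \ref{le:entropy}). This takes the place of the law of total variance in \cite{AOM17}. That law would lose a factor equal to the square root of the number of frames. Entropy avoids this loss because it scales linearly with the increment, and the increments at one scale sum to at most one.
\item {\bf Step 3:} Up to logarithms, $\sum_I\sigma_I\sqrt{n_I}$ is at most the square root of the entropy collected at the visits of the triple (Lemma \ref{le:key}). The difficulty is an increment concentrated on unlikely next states, whose variance can be much larger than its mean times its entropy. We charge such increments to later visits in longer frames.
\end{itemize}
Cauchy--Schwarz over the $HSA$ triples then gives the theorem.

\subsubsection{Detailed Proof}
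Fix a frame $I$ and a triple $(h,x,a)$, and condition on the history before episode $c_I$. Then $\Delta_I$ is fixed, and the next states at the subsequent visits to the triple are i.i.d.\ from $\PP_h(\cdot|x,a)$, after padding the sequence with independent draws. So Lemma \ref{le:bucket} applies to $E_{I,h}(x,a)$. There are at most $2K$ frames. Hence there is an event $\mathcal E$ of probability at least $1-4HSAK^2e^{-\iota}$ on which every estimator satisfies, after its $n$th sample and for all $n\ge1$,
\begin{equation}\label{eq:est}
0\le u_I-E_{I,h}(x,a)\le\frac{6\iota\sigma_I}{\sqrt n}+\frac{13\iota^2u_I}n.
\end{equation}

Let $\mathcal E_k$ be the event that
\begin{equation}\label{eq:sub}
Q_{j,h}\le\ell_h+\PP_hU_{j,h+1}\quad\text{everywhere, for all }j\le k\text{ and }h\in[H].
\end{equation}
This event is determined before episode $k$. On $\mathcal E$, by \eqref{eq:binary} and \eqref{eq:est}, each candidate $\ell_h+\sum_IE_{I,h}$ computed in episode $j$ is at most $\ell_h+\PP_hU_{j,h+1}$. Since $U$ never decreases, $\mathcal E\subseteq\mathcal E_k$ for all $k$.

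On $\mathcal E_k$, backward induction on $h$ shows that $U_{k,h}$ is at most the optimal loss from step $h$ onward, which is at most $(H-h+1)/H$. In particular $\Gamma_{k,h}\in[0,1]$. Moreover $Q_{k,h}(x_{k,h},a_{k,h})=U_{k,h}(x_{k,h})$, so the expected residuals telescope:
\begin{equation}\label{eq:tele}
L^{\pi_k}-\min_\pi L^\pi\le L^{\pi_k}-\E_k\big[U_{k,1}(x_{k,1})\big]=\E_k\Big[\sum_{h=1}^H\Gamma_{k,h}\Big]\le1\qquad\text{on }\mathcal E_k.
\end{equation}

\begin{lemma}\label{le:residual}
On $\mathcal E$, the sum of $\Gamma_{k,h}$ over the episodes $k$ that visit a given triple $(h,x,a)$ is at most
$$12\iota\sum_I\sigma_I\sqrt{n_I}+14\iota^4.$$
\end{lemma}
\begin{proof}
Let $k_1<\dots<k_n$ be these episodes, and let $y_i=(\ell_h+\PP_hU_{k_i,h+1})(x,a)\le1$. By \eqref{eq:binary}, the candidate computed in episode $k_i$ equals $y_i-\mathrm{err}_i$, where $\mathrm{err}_i\ge0$ is the sum of the errors in \eqref{eq:est} over the active frames. So the residual is $y_1$ at the first visit, and at most $y_i-y_{i-1}+\mathrm{err}_{i-1}$ at the $i$th visit for $i\ge2$. The total is at most
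$$1+\sum_I\sum_{j=1}^{n_I}\Big(\frac{6\iota\sigma_I}{\sqrt j}+\frac{13\iota^2u_I}j\Big)\le1+12\iota\sum_I\sigma_I\sqrt{n_I}+13\iota^3\sum_Iu_I.$$
The increments of the frames of one length sum to at most one, so $\sum_Iu_I\le m\le\iota$.
\end{proof}

\begin{lemma}[Law of total entropy]\label{le:entropy}
For any $j\le k$, we have on $\mathcal E_k$
$$\E_k\Big[\sum_{h=1}^H\Ent_{h,x_{k,h},a_{k,h}}\big(U_{k,h+1}-U_{j,h+1}\big)\Big]\le2+\log H.$$
\end{lemma}
\begin{proof}
Let $D_h=U_{k,h}-U_{j,h}$, which takes values in $[0,1]$, and write $(x_h,a_h)=(x_{k,h},a_{k,h})$. The definition of the residual and \eqref{eq:sub} give
$$U_{k,h}(x_h)=(\ell_h+\PP_hU_{k,h+1})(x_h,a_h)-\Gamma_{k,h},\qquad U_{j,h}(x_h)\le(\ell_h+\PP_hU_{j,h+1})(x_h,a_h).$$
Subtracting, we get $\PP_hD_{h+1}(x_h,a_h)\le D_h(x_h)+\Gamma_{k,h}$. Since $\psi$ is increasing and subadditive,
$$\Ent_{h,x_h,a_h}(D_{h+1})\le\psi(D_h(x_h))+\psi(\Gamma_{k,h})-\PP_h(\psi\circ D_{h+1})(x_h,a_h).$$
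Sum over $h$ and take $\E_k$. The first and last terms telescope to $\E_k\psi(D_1(x_1))\le1$. By Jensen's inequality and \eqref{eq:tele},
$$\sum_h\E_k\psi(\Gamma_{k,h})\le H\psi\Big(\frac1H\sum_h\E_k\Gamma_{k,h}\Big)\le H\psi(1/H)=1+\log H.\qedhere$$
\end{proof}

The next lemma holds on every sample path. It uses only that the value table is nondecreasing and lies in $[0,1]$.

\begin{lemma}\label{le:key}
Fix $(h,x,a)$, and let $\mathcal K$ be the set of episodes that visit it. Write $f_k=U_{k,h+1}$ and
$$\Xi_{h,x,a}=\sum_I\sum_{k\in\mathcal K\cap I^+}\Big(\Ent_{h,x,a}(f_k-f_{s_I})+\Ent_{h,x,a}(f_k-f_{c_I})\Big).$$
Then $\sum_I\sigma_I\sqrt{n_I}\le3\iota^2\sqrt{\Xi_{h,x,a}}$.
\end{lemma}
\begin{proof}
In this proof the sample path is fixed. We regard $f_k$ and $\Delta_I=f_{c_I}-f_{s_I}$ as random variables under $\PP_h(\cdot|x,a)$, and $\E$ and $\Ent$ refer to this distribution. Let
$$w_I=\E[f_{t_I}-f_{s_I}]\ge u_I$$
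be the mean growth over the whole frame. Note that $w_I\le w_J$ when $I\subseteq J$. Frames with $w_I=0$ have $\sigma_I=0$, and we omit them from all sums.

{\em (i) A truncated variance.} For a frame $J$, define
$$\phi_J(y)=\frac{y^2}{|y|+w_J},\qquad M_J=\E\,\phi_J(\Delta_J-u_J).$$
The function $\phi_J$ is even and convex, and $\phi_J(2y)\le4\phi_J(y)$. Therefore $\phi_J(y-y')\le2\phi_J(y)+2\phi_J(y')$.

Let $D\in[0,1]$ have mean $d\in(0,w_J]$. Then $|D-d|+w_J\ge\max\{D,d\}$, and Taylor's formula gives
$$D\log\frac Dd-D+d\ge\frac{(D-d)^2}{2\max\{D,d\}}.$$
Hence $\E\,\phi_J(D-d)\le2\,\Ent(D)$. This also holds trivially when $d=0$.

For $k\in J^+$ we have $\Delta_J=(f_k-f_{s_J})-(f_k-f_{c_J})$. Both terms are nonnegative and have mean at most $w_J$. So $M_J\le4\,\Ent(f_k-f_{s_J})+4\,\Ent(f_k-f_{c_J})$. Summing over $J$ and $k\in\mathcal K\cap J^+$ gives
\begin{equation}\label{eq:M}
\sum_Jn_JM_J\le4\,\Xi_{h,x,a}.
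\end{equation}
If $\Delta_J<2w_J$, then $|\Delta_J-u_J|+w_J\le3w_J$. If $\Delta_J\ge2w_J$, then $\Delta_J-u_J\ge\Delta_J/2\ge w_J$, so $\phi_J(\Delta_J-u_J)\ge\Delta_J/4$. Thus
\begin{equation}\label{eq:parts}
\E\big[(\Delta_J-u_J)^2\,\mathbb I\{\Delta_J<2w_J\}\big]\le3w_JM_J,\qquad \E\big[\Delta_J\,\mathbb I\{\Delta_J\ge2w_J\}\big]\le4M_J.
\end{equation}

{\em (ii) Weights.} Let $\hat w_J=w_{J'}$, where $J'$ is the frame of twice the length that contains $J$. For $J=[0,2^m)$, let $\hat w_J=1$. From now on, $I$ ranges over the frames with $n_I\ge1$. For a frame $J\supseteq I$, let $N_{I,J}$ be the number of $k\in\mathcal K\cap J$ with $k\ge c_I$. Define
$$\gamma_I=\max_{J\supseteq I}\frac{\hat w_J\,n_I}{N_{I,J}}.$$
The choice $J=I$ shows that $\gamma_I\ge\hat w_I\ge w_I>0$.

Fix $J$, and rank the visits in $J$ from the last to the first. A visit in $I^+$ has rank at most $N_{I,J}$. So the sum of $n_I/N_{I,J}$ over the frames $I\subseteq J$ of one length is at most $\sum_{i=1}^K1/i\le\iota$. Also, the sum of $\hat w_J$ over the frames $J$ of one length is at most $2$. There are $m$ possible lengths for each of $I$ and $J$. Bounding the maximum by a sum, we obtain
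\begin{equation}\label{eq:gamma}
\sum_I\gamma_I\le2m^2\iota\le\iota^3/2.
\end{equation}

{\em (iii) Large increments.} Consider an outcome with $\Delta_I\ge2w_I$, and let $J_0\supseteq I$ be the largest frame with $2w_{J_0}\le\Delta_I$. Then $\Delta_I\le2\hat w_{J_0}$, either by maximality or because $\hat w_{J_0}=1$. The definition of $\gamma_I$ gives
$$\frac{n_I}{\gamma_I}\Delta_I^2\le2\Delta_IN_{I,J_0}.$$
The set $[c_I,t_{J_0})$ is the disjoint union of the halves $J^+$ of the frames $J\subseteq J_0$ with $I^-\subseteq J^-$. Each such $J$ satisfies $2w_J\le2w_{J_0}\le\Delta_I\le\Delta_J$. Therefore, for every outcome,
$$\frac{n_I}{\gamma_I}\Delta_I^2\,\mathbb I\{\Delta_I\ge2w_I\}\le2\sum_{J:\,I^-\subseteq J^-}n_J\,\Delta_I\,\mathbb I\{\Delta_J\ge2w_J\}.$$
For fixed $J$, the increments $\Delta_I$ of the frames of one length with $I^-\subseteq J^-$ sum to at most $\Delta_J$. Summing over $I$ and using \eqref{eq:parts}, we get
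\begin{equation}\label{eq:large}
\sum_I\frac{n_I}{\gamma_I}\E\big[\Delta_I^2\,\mathbb I\{\Delta_I\ge2w_I\}\big]\le2m\sum_Jn_J\,\E\big[\Delta_J\,\mathbb I\{\Delta_J\ge2w_J\}\big]\le8m\sum_Jn_JM_J.
\end{equation}

{\em (iv) Conclusion.} When $\Delta_I\ge2w_I$ we have $(\Delta_I-u_I)^2\le\Delta_I^2$. Combining \eqref{eq:large}, the first part of \eqref{eq:parts}, the bound $\gamma_I\ge w_I$ and \eqref{eq:M} yields
$$\sum_I\frac{n_I\sigma_I^2}{\gamma_I}\le(3+8m)\sum_Jn_JM_J\le18\iota\,\Xi_{h,x,a}.$$
By Cauchy--Schwarz and \eqref{eq:gamma}, $\big(\sum_I\sigma_I\sqrt{n_I}\big)^2\le9\iota^4\,\Xi_{h,x,a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
If $K\le HSA$, the left-hand side is at most $HK\le\sqrt{H^3SAK}$. So assume $K>HSA$. Define
$$Y_k=\mathbb I\{\mathcal E_k\}\sum_h\Gamma_{k,h},\qquad Y_k'=\mathbb I\{\mathcal E_k\}\sum_{I:\,k\in I^+}\ \sum_{j\in\{s_I,c_I\}}\ \sum_h\Ent_{h,x_{k,h},a_{k,h}}\big(U_{k,h+1}-U_{j,h+1}\big).$$
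We have $Y_k\in[0,H]$ and $Y'_k\in[0,\iota H]$. Lemma \ref{le:entropy} gives $\E_kY_k'\le2m(2+\log H)\le\iota^2$. By Lemma \ref{le:chernoff}, with probability at least $1-2e^{-\iota}$,
$$\sum_k\E_kY_k\le2\sum_kY_k+2H\iota,\qquad \sum_kY_k'\le2K\iota^2+H\iota^2\le3K\iota^2.$$
Suppose that these bounds and $\mathcal E$ hold. Then $\sum_{h,x,a}\Xi_{h,x,a}=\sum_kY'_k$. Lemmas \ref{le:residual} and \ref{le:key} and Cauchy--Schwarz give
$$\sum_kY_k\le36\iota^3\sqrt{HSA\cdot3K\iota^2}+14\iota^4HSA\le77\iota^4\sqrt{HSAK}.$$
By \eqref{eq:tele}, $\sum_k(L^{\pi_k}-\min_\pi L^\pi)\le154\iota^4\sqrt{HSAK}+2H\iota\le R/H$.
\end{proof}

\subsection{Regret and Constraint Violation with the Virtual Queue}
We now analyze Algorithm \ref{alg:cdq}, whose episodes are numbered $1,\dots,K$. Let $b=\rho+\epsilon$. Until the proof of Theorem \ref{thm:main}, we assume that
\begin{equation}\label{eq:target}
b\ge0,\qquad\text{and some policy has }W^\pi\ge b+\delta',\text{ where }\delta'\ge H/K.
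\end{equation}
Let $V^b$ be the optimal value under the constraint $W^\pi\ge b$. This problem is a linear program over occupancy measures \cite{Alt99}. By duality there is $\lambda^*\ge0$ such that
\begin{equation}\label{eq:dual}
V^\pi+\lambda^*(W^\pi-b)\le V^b\qquad\text{for all }\pi.
\end{equation}
Applying \eqref{eq:dual} to the policy in \eqref{eq:target} gives $\lambda^*\le H/\delta'\le K$. Put
$$z^*=\log(1+\lambda^*)\le\iota-8,\qquad \Lambda=e^{z^*+3}.$$

In episode $k$, let $Z_k$ be the queue length at the start, $B_k$ the cell used, and $z_k$ its left endpoint. Put $\lambda_k=e^{z_k}-1$ and $\xi_k=e^{Z_k-z_k}-1$. If $B_k$ has length $w$, then $0\le\xi_k\le2w\le2$. The observed shortfall $\hat d_k$ lies in $[-H,H]$, and its conditional mean is $d_k=b-W^{\pi_k}$. Finally, let
$$\kappa_k=e^{-z_k}\Big(\max_\pi\big(V^\pi+\lambda_kW^\pi\big)-V^{\pi_k}-\lambda_kW^{\pi_k}\Big)\ge0,\qquad \beta_k=\min\{(z^*-Z_k)^+,1\}.$$
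By \eqref{eq:loss}, $\kappa_k=H(L^{\pi_k}-\min_\pi L^\pi)$ for the losses of the copy in use.

\subsubsection{Outline of the Queue Analysis}
A copy whose multiplier is too large can produce little shortfall, and a copy whose multiplier is too small can produce little surplus (Lemma \ref{le:sign}). It follows that the queue stays below $z^*+3$ and that cells far from $z^*$ are never halved (Lemma \ref{le:cells}). The first fact bounds the violation. The second bounds the number of copies and the total rounding cost, and a drift argument then bounds the regret (Lemma \ref{le:queue}).

\subsubsection{Detailed Proof}
Let $\mathcal G$ be the event that both of the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item For each cell $B$, we have $\sum_{k:B_k=B}\kappa_k\le R$.
\item We have $\big|\sum_{k\le n}\omega_k(\hat d_k-d_k)\big|\le R$ for all $n\le K$ and each of the weight sequences
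$$\omega_k=1,\qquad \omega_k=\beta_k,\qquad \omega_k=\min\{\lambda_k/\Lambda,1\},$$
$$\omega_k=\xi_k\,\mathbb I\{B_k\text{ is the $j$th distinct cell used}\},\qquad j\in[K].$$
\end{enumerate}
A copy sees only its own episodes. We may therefore generate a full run of $K$ episodes when the copy is created, and reveal it one episode at a time. Since $\kappa_k\ge0$, Theorem \ref{thm:mdp} also bounds the sum over the part that is revealed. At most $K$ copies are created, so (G1) fails with probability at most $6HSAK^3e^{-\iota}$.

The $K+3$ sequences in (G2) are predictable and take values in $[0,2]$. Since $R\ge H\sqrt{2K\iota}$, the maximal Azuma--Hoeffding inequality shows that each fails with probability at most $2e^{-\iota}$. Altogether $\Pr(\mathcal G)\ge1-14HSAK^3e^{-\iota}\ge1-p$.

\begin{lemma}\label{le:sign}
In every episode,
\begin{equation}\label{eq:lag}
V^b-V^{\pi_k}\le e^{z_k}\kappa_k-\lambda_kd_k.
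\end{equation}
Moreover $\beta_kd_k^-\le\kappa_k$, and if $z_k\ge z^*$, then $\min\{z_k-z^*,1\}\,d_k^+\le2\kappa_k$.
\end{lemma}
\begin{proof}
We have $\max_\pi(V^\pi+\lambda_kW^\pi)\ge V^b+\lambda_kb$, which gives \eqref{eq:lag}. By \eqref{eq:dual}, $V^b-V^{\pi_k}\ge-\lambda^*d_k$. Hence $(\lambda_k-\lambda^*)d_k\le e^{z_k}\kappa_k$, that is,
$$\big(1-e^{z^*-z_k}\big)d_k\le\kappa_k.$$
If $\beta_k>0$, then $\beta_k\le z^*-z_k\le e^{z^*-z_k}-1$, which proves the second claim. The third follows from $1-e^{-y}\ge\frac12\min\{y,1\}$ for $y\ge0$.
\end{proof}

\begin{lemma}\label{le:cells}
On $\mathcal G$, at most $3\iota$ cells are used, and $Z_k\le z^*+3$ for all $k\le K+1$.
\end{lemma}
\begin{proof}
We use induction on $n$. Suppose that there are at most $3\iota$ distinct cells among $B_1,\dots,B_n$, as is true for $n=1$. By (G1),
\begin{equation}\label{eq:kappa}
\sum_{k\le n}\kappa_k\le3\iota R=0.3\eta.
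\end{equation}
We will use that $\eta\ge90R$, $H\le R$ and $KH^2/\eta\le R$.

{\em The queue.} Let $k\le n+1$ with $Z_k>z^*+2$, and let $j<k$ be the last index with $Z_j\le z^*+2$. For $j<i<k$ we have $z_i\ge z^*+1$, so $d_i\le2\kappa_i$ by Lemma \ref{le:sign}. The projection at zero is inactive in episodes $j,\dots,k-1$. By (G2) and \eqref{eq:kappa},
$$Z_k\le z^*+2+\frac{H+0.6\eta+2R}\eta\le z^*+3.$$

{\em Cells far above $z^*$.} Let $B=[z,z+w)$ with $z\ge z^*+w$. When $B_k=B$, Lemma \ref{le:sign} gives $\xi_kd_k\le2wd_k^+\le4\kappa_k$. By (G1) and (G2), the counter of $B$ never exceeds $5R<\theta$.

{\em Cells far below $z^*$.} Consider the Lyapunov function
$$\Psi(y)=\int_y^\infty\min\{(z^*-v)^+,1\}\,dv.$$
It is nonnegative and nonincreasing, its derivative is $1$-Lipschitz, and $\Psi(0)\le z^*$. Therefore
$$\Psi(Z_{k+1})\le\Psi(Z_k+\hat d_k/\eta)\le\Psi(Z_k)-\frac{\beta_k\hat d_k}\eta+\frac{H^2}{2\eta^2}.$$
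Summing gives $\sum_{k\le n}\beta_k\hat d_k\le\eta z^*+R$. By (G2), Lemma \ref{le:sign} and \eqref{eq:kappa},
$$\sum_{k\le n}\beta_kd_k^+=\sum_{k\le n}\beta_kd_k+\sum_{k\le n}\beta_kd_k^-\le\eta z^*+2R+0.3\eta\le\eta(z^*+1).$$
Now let $B=[z,z+w)$ with $z\le z^*-2w$. When $B_k=B$ we have $\xi_k\le2w\le2\beta_k$. So through episode $n$, the counter of $B$ is at most $2\eta(z^*+1)+R<\theta$.

{\em Counting.} A cell $[z,z+w)$ halved by the end of episode $n$ must therefore satisfy $z^*-2w<z<z^*+w$. Since $z$ is a multiple of $w$, there are at most three such cells of each length. A halved cell also satisfies $2wKH\ge\theta\ge2H\sqrt K$, which leaves at most $1+\frac12\log_2K$ possible lengths. So halving has created at most $6+3\log_2K\le2\iota$ cells. The queue values $Z_1,\dots,Z_{n+1}$ meet at most $z^*+4\le\iota$ of the initial cells. Thus there are at most $3\iota$ distinct cells among $B_1,\dots,B_{n+1}$, which completes the induction.
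\end{proof}

\begin{lemma}\label{le:queue}
On $\mathcal G$,
$$\sum_{k=1}^K(b-W^{\pi_k})\le10\iota^2R,\qquad \sum_{k=1}^K(V^b-V^{\pi_k})\le1500\iota^3R\,(1+\lambda^*).$$
\end{lemma}
\begin{proof}
The queue update gives $\sum_k\hat d_k\le\eta Z_{K+1}$. By Lemma \ref{le:cells} and (G2),
$$\sum_kd_k\le\eta(z^*+3)+R\le\iota\eta=10\iota^2R.$$

For the second bound, note that $e^{z_k}\le e^{Z_k}\le\Lambda$ and $-\lambda_k=e^{z_k}\xi_k-(e^{Z_k}-1)$. So \eqref{eq:lag}, \eqref{eq:kappa} and (G2) give
\begin{equation}\label{eq:split}
\sum_k(V^b-V^{\pi_k})\le\Lambda(0.3\eta+R)+\sum_ke^{z_k}\xi_k\hat d_k-\sum_k(e^{Z_k}-1)\hat d_k.
\end{equation}
Group the first sum on the right by cells. A cell with left endpoint $z$ contributes $e^z$ times its final counter, and a counter never exceeds $\theta+2H$. So this sum is at most $3\iota\Lambda(\theta+2H)$.

For the last sum, let $\Phi(y)=e^y-1-y$, which has its minimum $\Phi(0)=0$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
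$$\Phi(Z_{k+1})\le\Phi(Z_k+\hat d_k/\eta)\le\Phi(Z_k)+(e^{Z_k}-1)\frac{\hat d_k}\eta+\frac{\Lambda H^2}{\eta^2}.$$
As $Z_1=0$, summing gives $-\sum_k(e^{Z_k}-1)\hat d_k\le\Lambda KH^2/\eta\le\Lambda R$. Hence \eqref{eq:split} is at most
$$\Lambda\big(0.3\eta+2R+6\iota^2\eta+6\iota H\big)\le7\iota^2\eta\Lambda=70e^3\iota^3R\,(1+\lambda^*)\le1500\iota^3R\,(1+\lambda^*).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Whenever \eqref{eq:target} holds, applying \eqref{eq:dual} to $\pi^*$ gives $V^*-V^b\le\lambda^*\epsilon$, for either sign of $\epsilon$. By Lemma \ref{le:queue}, we then have on $\mathcal G$
\begin{equation}\label{eq:final}
\Reg(K)\le1500\iota^3R(1+\lambda^*)+K\epsilon\lambda^*,\qquad \Vio(K)\le10\iota^2R-K\epsilon.
\end{equation}

(a) The condition on $K$ is equivalent to $\epsilon\le\delta/2$. If it fails, then $HK<22\iota^2RH/\delta$, and the regret bound is trivial. If it holds, then \eqref{eq:target} holds with $\delta'=\delta/2\ge\epsilon\ge H/K$. Since $\delta\le H$, we get $1+\lambda^*\le3H/\delta$, and both high-probability bounds follow from \eqref{eq:final}. Outside $\mathcal G$, the regret and the violation are at most $HK$. For $p\le\frac1{2K}$ this adds at most $H/2$ to each expectation. In particular, $\E[\Vio(K)]\le-\iota^2R/2+H/2\le0$.

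(b) If $b\ge0$, then $\pi^*$ satisfies \eqref{eq:target} with $\delta'=|\epsilon|$. The terms in \eqref{eq:final} that contain $\lambda^*$ cancel, and both bounds follow. If $b<0$, then $\Vio(K)\le K\rho\le K|\epsilon|$. In this case the queue stays at zero and no cell is halved. A single copy with $\lambda=0$ is used, so $\Reg(K)\le R$ with probability at least $1-p$ by Theorem \ref{thm:mdp}.
\end{proof}

\section{Convergence and $\varepsilon$-Optimal Policy}
The usual online-to-batch conversion, also used in \cite{JABJ18,WLY21}, turns Theorem \ref{thm:main} into a sample complexity bound. Before learning starts, draw $\hat k$ uniformly from $[K]$, and store only the policy $\bar\pi=\pi_{\hat k}$. Under the conditions of Theorem \ref{thm:main}(a) with $p=\frac1{2K}$,
$$\E[W^{\bar\pi}]\ge\rho,\qquad \E[V^*-V^{\bar\pi}]=\tO\Big(\frac H\delta\sqrt{\frac{H^3SA}K}\Big).$$
Thus $\tO\big(H^5SA/(\delta^2\varepsilon^2)\big)$ episodes give an $\varepsilon$-optimal policy, for the whole range $\varepsilon\in(0,H]$. This is the number of episodes used by the model-based algorithm of \cite{LLY25}, whereas the bound for Triple-Q scales as $\varepsilon^{-5}$. As in \cite{WLY21}, feasibility holds on average over the random output and is not guaranteed for each realization.

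\section{Lower Bound}
We now show that Theorem \ref{thm:main}(a) is tight. The construction combines the hard MDP of \cite{DMKV21} with a trade-off between reward and utility. Such a trade-off also produces the factor $1/\delta$ in the simulator lower bound of \cite{VYS22}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $S\ge8$ and $A\ge2$, let $H\ge3\log_2S$ be a multiple of $3$, and let $0<\delta<H/48$. Suppose that an algorithm, which may know $\delta$ and $K$, has $\E[\Vio(K)]\le0$ on every CMDP of this size that satisfies Assumption \ref{as:slater} with constant $\delta$. Then $K\ge cH^3SA/\delta^2$, and on one of these CMDPs
$$\E[\Reg(K)]\ge c\,\frac H\delta\sqrt{H^3SAK}.$$
\end{theorem}
\begin{proof}
Let $H'=H/3$ and $d=\delta/H'<1/16$. Let $F$ be the largest power of two with $2F+3\le S$, so that $F\ge\max\{2,S/8\}$. Put
$$N=H'FA\ge\max\{12,HSA/24\},\qquad \alpha=\min\Big\{\frac14,\frac1{12}\sqrt{\frac NK}\Big\}.$$

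The states are a waiting state, a complete binary tree with $F$ leaves, and three absorbing states $x_{\rm r},x_{\rm g},x_{\rm b}$. Any remaining states are unreachable. Episodes start in the waiting state. At each step $h\le H'$, the agent either waits or moves to the root, and waiting at step $H'$ leads to $x_{\rm r}$. At an inner node, the action selects a child. From a leaf, every action leads to $x_{\rm g}$ or $x_{\rm b}$. The agent is absorbed by step $H'+2+\log_2F\le2H'+1$.

Rewards and utilities are zero except in the last $H'$ steps. In each of those steps, $x_{\rm r}$ gives reward $1$ and utility $\frac12+\alpha-2d$, the state $x_{\rm g}$ gives reward $0$ and utility $1$, and $x_{\rm b}$ gives nothing. Set $\rho=H'(\frac12+\alpha-d)$.

An {\em arm} consists of a step at which to leave the waiting state, a leaf, and an action at that leaf. There are $N$ arms. Since the kernel may depend on the step, each arm can have its own probability of reaching $x_{\rm g}$. In instance $0$, all these probabilities equal $\frac12$. Instance $i\in[N]$ differs only in that arm $i$ has probability $\frac12+\alpha$. In instance $i$, arm $i$ has utility $\rho+\delta$, so Assumption \ref{as:slater} holds. An equal mixture of arm $i$ and $x_{\rm r}$ is feasible, so $V^*\ge H'/2$.

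Run the algorithm on instance $0$, and choose an arm $i$ that is played at most $K/N$ times in expectation. The Kullback--Leibler divergence between the laws of the whole run in instances $0$ and $i$ is at most
$$-\frac K{2N}\log(1-4\alpha^2)\le\frac{4\alpha^2K}N\le\frac1{36}.$$
By Pinsker's inequality, the expected fraction of episodes that play arm $i$ in instance $i$ is at most $\frac1N+\frac1{\sqrt{72}}\le\frac14$.

In instance $i$, let $f$ be the expected fraction of episodes that end in $x_{\rm r}$, and $f'$ the expected fraction that play an arm other than $i$. The condition $\E[\Vio(K)]\le0$ reads
$$2df+\alpha f'\le d.$$
Hence $f\le\frac12$, and so $f'\ge\frac14$. It follows that $\alpha\le4d<\frac14$. Therefore $\alpha=\frac1{12}\sqrt{N/K}$ and $K\ge N/(48d)^2$, which is the first claim. It also follows that $\frac12-f\ge\frac\alpha{8d}$, so
$$\E[\Reg(K)]\ge KH'\Big(\frac12-f\Big)\ge\frac{(H')^2\sqrt{NK}}{96\,\delta}.$$
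This is the second claim.
\end{proof}

\section{Conclusions}
In episodic tabular CMDPs with one constraint, giving up the transition model costs at most logarithmic factors, both in regret and in the number of episodes needed for zero violation. The same holds for the regret in unconstrained MDPs, for every $K$.

Two questions remain. The powers of $\iota$ in our regret and memory bounds are large, and we do not know whether exactly $\mathcal O(HSA)$ memory is compatible with the absence of burn-in. Also, Lemma \ref{le:cells} uses that the multiplier is a scalar, so several constraints would need a different way of choosing the copies.

\appendix
\section{Notation Table}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Definition\\ \midrule
$\iota,\ m,\ R$ & Logarithmic factor, number of frame lengths, regret bound of one copy\\
$Q_{k,h},\ U_{k,h},\ \Gamma_{k,h}$ & Tables of one copy at the start of episode $k$, and its Bellman residual\\
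$s_I,\ c_I,\ t_I$ & Start, centre and end of frame $I$\\
$\Delta_I,\ u_I,\ \sigma_I^2$ & Increment over $I^-$, and its mean and variance at a given triple\\
$n_I$ & Number of visits to the triple during $I^+$\\
$Z_k,\ B_k,\ z_k$ & Queue length, its cell, and the left endpoint of that cell\\
$b,\ \hat d_k,\ d_k$ & Target $\rho+\epsilon$, observed shortfall, expected shortfall\\
$\kappa_k$ & Regret in episode $k$ of the copy in use\\
$\lambda^*,\ z^*$ & Optimal multiplier for the target $b$, and $\log(1+\lambda^*)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Useful Lemmas}
The bucket estimator is a one-sided relative of the median of means. Its analysis uses two published inequalities.
\begin{itemize}[leftmargin=*]
\item {\em Feige's inequality} \cite{Fei06}. If $X_1,\dots,X_q$ are independent and nonnegative with $\E X_i\le1$, then $\Pr\big(\sum_iX_i<\E\sum_iX_i+1\big)\ge1/13$.
\item {\em Bernstein's inequality} \cite[Chapter 2]{BLM13}. If $Y_1,\dots,Y_q$ are independent with mean zero, variance $\sigma^2$ and $Y_i\le u$, then $\Pr\big(\sum_iY_i>\sigma\sqrt{2q\iota}+\frac23u\iota\big)\le e^{-\iota}$.
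\end{itemize}

\begin{lemma}\label{le:bucket}
Let a bucket estimator receive i.i.d.\ nonnegative samples with mean $u$ and finite variance $\sigma^2$, and let $E_n$ be its output after $n$ samples. With probability at least $1-2Ke^{-\iota}$,
$$0\le u-E_n\le\frac{6\iota\sigma}{\sqrt n}+\frac{13\iota^2u}n\qquad\text{for all }n\in[K].$$
\end{lemma}
\begin{proof}
Let $q=\lfloor n/(13\iota)\rfloor$. If $u=0$ or $q=0$, then $E_n=0$ and the claim holds. Otherwise, $E_n$ is determined by the sums of the first $q$ samples of each bucket. These $13\iota$ sums are independent.

By Feige's inequality, applied to the samples divided by $u$, each sum is below $(q+1)u$ with probability at least $1/13$. Hence $\Pr(E_n>u)\le(12/13)^{13\iota}\le e^{-\iota}$.

By Bernstein's inequality, applied to $u$ minus the samples, all the sums are at least $qu-\sigma\sqrt{2q\iota}-\frac23u\iota$, except with probability $13\iota e^{-\iota}$. In that case
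$$u-E_n\le\sigma\sqrt{\frac{2\iota}{q+1}}+\frac{u\iota}{q+1},$$
and the upper bound follows from $q+1\ge n/(13\iota)$. A union bound over the at most $K/(13\iota)$ positive values of $q$ completes the proof.
\end{proof}

\begin{lemma}\label{le:chernoff}
Let $Y_k\in[0,C]$ be a finite adapted sequence, and let $\E_kY_k$ be the conditional mean of $Y_k$ given the past. Each of the following holds with probability at least $1-e^{-\iota}$:
$$\sum_kY_k\le2\sum_k\E_kY_k+C\iota,\qquad \sum_k\E_kY_k\le2\sum_kY_k+2C\iota.$$
\end{lemma}
\begin{proof}
For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\big(\sum_k(Y_k-2\E_kY_k)/C\big)$ and $\exp\big(\sum_k(\frac12\E_kY_k-Y_k)/C\big)$ both have expectation at most one. Markov's inequality gives the two bounds.
\end{proof}

\end{document}
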